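# A SHORT CONVERGENCE PROOF FOR SECURE FEDERATED AVERAGING WITH DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure federated averaging (FedAvg) adds Gaussian noise to each uploaded model in order to obtain differential privacy (DP). Li, Chang and Chi stated an explicit $\mathcal O(1/T)$ error bound for this algorithm on smooth, strongly convex problems. In this paper, we give a short proof that applies the smoothness inequality once per communication round and then telescopes. It needs no averaged iterates between rounds and no recursion for the distance to the optimum. It also removes the heterogeneity term and reduces the local-update term from $8(Q-1)^2G^2$ to $8(Q-1)G^2$, where $Q$ is the number of local steps and $G$ bounds the gradients. The published statement is false without two corrections, concerning its noise constant and its aggregation weights. We give a counterexample for each and prove the corrected theorem with the original step sizes and all other constants retained or improved.

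***Index Terms***— Federated learning, Differential privacy, Local SGD, Convergence analysis

## 1. INTRODUCTION

Federated learning allows many clients to train one model while their data stay on their own devices. In its standard algorithm, FedAvg [1], randomly chosen clients take several steps of stochastic gradient descent (SGD), and a parameter server (PS) averages the results. Since the uploads can reveal private information, Li, Chang and Chi [2] perturb them with the Gaussian mechanism of DP [3]. Their main theorem bounds the expected optimality gap after $T$ local steps by an explicit constant over $T+8\kappa$, where $\kappa$ is the condition number.

The work [2] omits the proof and refers to the noiseless analysis of Li et al. [4]. That analysis follows virtual averages of the local models, as in [5]. It combines a one-step distance inequality involving a heterogeneity measure $\Gamma$, lemmas on gradient variance, client divergence and client sampling, and an induction. The work [6] refines this scheme with different step sizes, removing $\Gamma$ and obtaining a linear speedup in the number of clients.

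Two other approaches are close to ours. The works [7, 8] analyze each client separately and then apply Jensen's inequality. This gives a brief proof of an $\mathcal O(1/\sqrt T)$ rate for convex losses on a compact set, but it loses the variance reduction from averaging that the bound of [2] retains. The works [10, 11] treat a whole round as one inexact gradient step and track the objective value, a viewpoint used earlier for incremental methods in [9]. Their descent estimates require the total step length of a round to be $\mathcal O(1/L)$, where $L$ is the smoothness constant. This is unavailable in [2], where $Q\eta_0=Q/(4L)$.

In this paper, we take the second viewpoint and finish with the weighted telescoping used for SGD in [12]. Our contribution is the estimate between these two known steps. If a round has total step length $H$ and last step size $\eta$, then both the bias and the excess second moment of its update are controlled by the single quantity $(H^2-\eta^2)G^2$. This follows from the triangle and Cauchy–Schwarz inequalities and needs no bound on $LH$. The quantity vanishes for $Q=1$, so one calculation covers every $Q$, with full or partial participation.

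The theorem of [2] cannot be proved exactly as printed. First, its noise constant $B$ scales incorrectly with the loss. We replace it by the constant $B_0$ that the prescribed noise actually produces, and recover the printed inequality whenever $B_0\le B$. Second, partial participation requires equal client weights, a hypothesis present in [4] but omitted in [2]. Section 4 shows that the statement fails if either correction is dropped.

## 2. FEDERATED AVERAGING WITH DP

### 2.1. Learning Problem

Client $k\in[N]\triangleq\{1,\dots,N\}$ holds $n_k$ samples, with average loss $F_k:\mathbb R^M\to\mathbb R$. Put $n=\sum_k n_k$ and $p_k=n_k/n$. The objective is

$$F(\boldsymbol w)=\sum_{k=1}^N p_kF_k(\boldsymbol w),$$

and $\boldsymbol w^\star$ denotes its minimizer. At step $t$, client $k$ computes a stochastic gradient $\boldsymbol g_t^k$ at its local model $\boldsymbol w_t^k$ from a mini-batch of size $b$. The step sizes $\eta_t$ are positive and decreasing. The horizon $T$ is a multiple of $Q$, since the PS forms a model only at such times.

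### 2.2. Secure FedAvg

---
**Algorithm 1** Secure FedAvg [2], written by rounds

Start from $\bar{\boldsymbol w}_0=\boldsymbol w_0$. For $r=0,Q,\dots,T-Q$:

1. The PS draws a uniformly random $K$-element set $\mathcal S\subseteq[N]$. Put $a_k=\frac NKp_k\mathbf 1\{k\in\mathcal S\}$.
2. Each selected client sets $\boldsymbol w_r^k=\bar{\boldsymbol w}_r$ and computes $\boldsymbol w_{t+1}^k=\boldsymbol w_t^k-\eta_t\boldsymbol g_t^k$ for $r\le t<r+Q$.
3. It uploads $\boldsymbol w_{r+Q}^k+\mathbf z^k$, where $\mathbf z^k\sim\mathcal N(\mathbf 0,\sigma_{r,k}^2\boldsymbol I_M)$ is drawn independently.
4. The PS sets $\bar{\boldsymbol w}_{r+Q}=\sum_k a_k(\boldsymbol w_{r+Q}^k+\mathbf z^k)$.

---

As in [4], we may imagine that every client performs Steps 2 and 3, since the unselected clients have weight zero. The weights $a_k$ are then independent of $\bar{\boldsymbol w}_r$ and of the round's gradients, and $\mathbb E a_k=p_k$.

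The pseudocode in [2] activates all clients in the first round. Our proof also covers this choice, provided that round is averaged with the weights $p_k$: taking $K=N$ in one round only decreases its error terms.

### 2.3. Noise Level

Let $q_k=Qb/n_k$, $\epsilon>0$ and $0<\delta<1.25\min_k q_k$. The variance prescribed in [2] is

$$\sigma_{r,k}^2=\frac{8q_k^2\,(4QG\eta_{r+Q})^2\ln(1.25q_k/\delta)}{\epsilon^2}.\tag{1}$$

We take (1) as part of the algorithm's definition and use no privacy or sensitivity result. Since $\mathbb Ea_k^2=Np_k^2/K$ and $p_kq_k=Qb/n$, the aggregated noise $\mathbf z=\sum_ka_k\mathbf z^k$ satisfies

$$\mathbb E\|\mathbf z\|^2=\frac{MN}K\sum_kp_k^2\sigma_{r,k}^2=Q\eta_{r+Q}^2B_0,\tag{2}$$

where

$$B_0\triangleq\frac{128MNQ^3b^2G^2}{Kn^2\epsilon^2}\sum_{k=1}^N\ln\frac{1.25Qb}{n_k\delta}.\tag{3}$$

## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions

For a random vector $X$, write $|X|\triangleq(\mathbb E\|X\|^2)^{1/2}$. This norm obeys the triangle inequality, and $\mathbb E\langle X,Y\rangle\ge-|X|\,|Y|$. The following assumptions apply to all $k\in[N]$ and $0\le t<T$.

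**Assumption 1** *For all $\boldsymbol v,\boldsymbol w$, $F_k(\boldsymbol v)\le F_k(\boldsymbol w)+\langle\nabla F_k(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac L2\|\boldsymbol v-\boldsymbol w\|^2$.*

**Assumption 2** *For all $\boldsymbol v,\boldsymbol w$, $F_k(\boldsymbol v)\ge F_k(\boldsymbol w)+\langle\nabla F_k(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac\mu2\|\boldsymbol v-\boldsymbol w\|^2$, where $\mu>0$.*

**Assumption 3** *Given the past, the clients sample independently and $\boldsymbol g_t^k$ has mean $\nabla F_k(\boldsymbol w_t^k)$. Also, $|\boldsymbol g_t^k-\nabla F_k(\boldsymbol w_t^k)|^2\le\gamma_k^2/b$.*

**Assumption 4** *$|\boldsymbol g_t^k|\le G$.*

**Assumption 5** *Either $K=N$, or $p_1=\dots=p_N=1/N$. In both cases $\sum_ka_k=1$.*

Assumptions 1–4 are those of [2], except that Assumption 4 is weakened from a sure bound to the mean-square bound of [4]. A sure bound cannot hold after the first round, because Gaussian noise is unbounded and $\|\nabla F(\boldsymbol w)\|\ge\mu\|\boldsymbol w-\boldsymbol w^\star\|$ (compare [13]). Assumption 5 is the omitted hypothesis on the weights.

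Convexity enters only through two textbook facts:

$$\|\nabla F_k(\boldsymbol v)-\nabla F_k(\boldsymbol w)\|\le L\|\boldsymbol v-\boldsymbol w\|,\tag{4}$$

$$\|\nabla F(\boldsymbol w)\|^2\ge2\mu\,(F(\boldsymbol w)-F(\boldsymbol w^\star)).\tag{5}$$

Inequality (4) holds for every differentiable convex function satisfying Assumption 1 [14, Theorem 2.1.5]. For (5), average Assumption 2 with weights $p_k$ and minimize both sides over $\boldsymbol v$.

Define

$$\hat{\boldsymbol g}_t=\sum_ka_k\boldsymbol g_t^k,\qquad c=\frac{N-K}{K(N-1)}\in[0,1],\qquad V=\sum_{k=1}^Np_k^2\frac{\gamma_k^2}b+cG^2,$$

with $c=0$ when $K=N$. The only lemma we need is the usual second-moment calculation for a sample mean.

**Lemma 1** *Let Assumptions 3–5 hold. In the round starting at $r$, put $\boldsymbol d=\nabla F(\bar{\boldsymbol w}_r)$. Then, for $r\le t<r+Q$,*

$$|\hat{\boldsymbol g}_t|\le G,\qquad|\boldsymbol d|\le G,\qquad|\hat{\boldsymbol g}_r|^2\le|\boldsymbol d|^2+V.$$

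*Proof:* A given client is selected with probability $\frac KN$, and a given pair with probability $\frac{K(K-1)}{N(N-1)}$. Hence $\mathbb E[a_ka_l]=p_kp_l(1-c+cN\mathbf 1\{k=l\})$, and

$$|\hat{\boldsymbol g}_t|^2=(1-c)\Big|\sum_kp_k\boldsymbol g_t^k\Big|^2+cN\sum_kp_k^2|\boldsymbol g_t^k|^2.\tag{6}$$

The last term is at most $cG^2$ by Assumptions 4 and 5, and $|\sum_kp_k\boldsymbol g_t^k|\le G$. This gives the first claim. The other two follow because, by Assumption 3,

$$\Big|\sum_kp_k\boldsymbol g_r^k\Big|^2=|\boldsymbol d|^2+\sum_kp_k^2\,|\boldsymbol g_r^k-\nabla F_k(\bar{\boldsymbol w}_r)|^2.\qquad\blacksquare$$

### 3.2. Convergence Result

The constants in [2, Theorem 1] are

$$A=\sum_{k=1}^Np_k^2\frac{\gamma_k^2}b+8(Q-1)^2G^2+6L\Gamma,\qquad C=4cQ^2G^2,$$

$$B=\frac{64MQ^4b^2G^2}{nL^2\epsilon^2}\,\ln(n)\,\ln\Big(\frac{1.25^2Q^2b^2}{n\delta^2}\Big)\big(8(Q-1)^2+1\big),$$

where $\Gamma=F(\boldsymbol w^\star)-\sum_{k=1}^Np_k\min F_k\ge0$. The sums in $A$ and $\Gamma$ are printed there with upper limit $K$, which we read as $N$, in agreement with [4]. The published claim is (7) below with $A+B+C$ in place of $D$.

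**Theorem 1** *Let Assumptions 1–5 hold, and set $\kappa=L/\mu>1$, $\alpha=8\kappa$ and $\eta_t=\frac2{\mu(\alpha+t)}$. If $\eta_{t+1}\le2\eta_{t+Q}$ for $t\ge0$, then*

$$\mathbb E[F(\bar{\boldsymbol w}_T)-F(\boldsymbol w^\star)]\le\frac{2\kappa}{T+\alpha}\Big(\frac D\mu+2L\|\boldsymbol w_0-\boldsymbol w^\star\|^2\Big),\tag{7}$$

*where*

$$D\triangleq\frac VQ+8(Q-1)G^2+B_0\ \le\ A+B_0+C.\tag{8}$$

*Proof:* The inequality in (8) holds term by term. To prove (7), put $e_r=\mathbb E[F(\bar{\boldsymbol w}_r)-F(\boldsymbol w^\star)]$ and fix the round starting at $r$. Sums over $t$ range over this round. Let

$$\eta=\eta_{r+Q-1},\qquad H=\sum_t\eta_t,\qquad\boldsymbol u=\sum_t\eta_t\hat{\boldsymbol g}_t.$$

The condition $\eta_1\le2\eta_Q$ gives $Q\le\alpha+2\le2\alpha$. Summing $1\le\eta_{r+Q-1-j}/\eta\le1+j/\alpha$ over $0\le j<Q$ therefore yields

$$Q\eta\le H\le(2Q-1)\eta,\qquad\text{so}\qquad H^2-\eta^2\le4Q(Q-1)\eta^2.\tag{9}$$

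*One round.* Since $\sum_ka_k=1$, we have $\bar{\boldsymbol w}_{r+Q}=\bar{\boldsymbol w}_r-\boldsymbol u+\mathbf z$. The noise $\mathbf z$ has mean zero given $\bar{\boldsymbol w}_r$ and $\boldsymbol u$, so Assumption 1 gives

$$e_{r+Q}\le e_r-\mathbb E\langle\boldsymbol d,\boldsymbol u\rangle+\frac L2\big(|\boldsymbol u|^2+|\mathbf z|^2\big).\tag{10}$$

For the inner product, use unbiasedness, followed by (4) and the bounds $|\boldsymbol d|\le G$ and $|\boldsymbol w_t^k-\bar{\boldsymbol w}_r|\le G\sum_{r\le s<t}\eta_s$:

$$\begin{aligned}
\mathbb E\langle\boldsymbol d,\boldsymbol u\rangle
&=H|\boldsymbol d|^2+\sum_{t,k}\eta_tp_k\,\mathbb E\big\langle\boldsymbol d,\nabla F_k(\boldsymbol w_t^k)-\nabla F_k(\bar{\boldsymbol w}_r)\big\rangle\\
&\ge H|\boldsymbol d|^2-LG^2\sum_t\sum_{r\le s<t}\eta_s\eta_t\\
&\ge H|\boldsymbol d|^2-\frac L2(H^2-\eta^2)G^2.
\end{aligned}\tag{11}$$

For the second moment, note that $\boldsymbol u-\eta\hat{\boldsymbol g}_r$ is a combination of the $\hat{\boldsymbol g}_t$ with nonnegative coefficients summing to $H-\eta$. By Lemma 1,

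$$|\boldsymbol u|^2\le\big(\eta|\hat{\boldsymbol g}_r|+(H-\eta)G\big)^2\le\eta^2(|\boldsymbol d|^2+V)+(H^2-\eta^2)G^2,\tag{12}$$

where the cross term is bounded using $|\hat{\boldsymbol g}_r|\le G$.

Insert (11), (12) and (2) into (10), and apply (9):

$$e_{r+Q}\le e_r-\Big(H-\frac{L\eta^2}2\Big)|\boldsymbol d|^2+\frac L2Q\eta^2D\le(1-\mu Q\eta)\,e_r+\frac L2Q\eta^2D.\tag{13}$$

The last step uses (5) and $H-L\eta^2/2\ge Q\eta/2$, which holds because $L\eta\le L\eta_0=1/4$.

*Telescoping.* Put $m=\alpha+r-1$, so that $\mu\eta=2/(m+Q)$. Multiplying (13) by $(m+Q)^2$ gives

$$(m+Q)^2e_{r+Q}\le(m^2-Q^2)e_r+\frac{2\kappa QD}\mu\le m^2e_r+\frac{2\kappa QD}\mu.$$

Summing over the $T/Q$ rounds, we obtain

$$e_T\le\frac{(\alpha-1)^2e_0+2\kappa TD/\mu}{(\alpha+T-1)^2}\le\frac{\alpha e_0+2\kappa D/\mu}{\alpha+T},$$

because $\frac{\alpha-1}{\alpha+T-1}\le\frac\alpha{\alpha+T}\le1$ and $T(\alpha+T)\le(\alpha+T-1)^2$. Finally, Assumption 1 and $\nabla F(\boldsymbol w^\star)=\mathbf 0$ give $\alpha e_0\le4\kappa L\|\boldsymbol w_0-\boldsymbol w^\star\|^2$. ∎

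**Remark 1** (The printed constant) Theorem 1 gives the inequality of [2] verbatim whenever $B_0\le B$. A sufficient condition is that $n_k\ge\sqrt n$ for every $k$ and $L^2N^2\le Kn\ln n$. Indeed, each logarithm in (3) is then at most $\frac12\ln\frac{1.25^2Q^2b^2}{n\delta^2}$, so

$$\frac{B_0}B\le\frac{L^2N^2}{Kn\ln(n)\,Q\,(8(Q-1)^2+1)}\le1.$$

For $n=32561$ samples spread evenly over $N=100$ clients, the sizes used in [2], the condition holds as soon as $L^2\le33K$.

**Remark 2** (Unequal weights) Assumption 5 can be dropped if the PS averages increments:

$$\bar{\boldsymbol w}_{r+Q}=\bar{\boldsymbol w}_r+\sum_ka_k(\boldsymbol w_{r+Q}^k+\mathbf z^k-\bar{\boldsymbol w}_r).$$

This rule agrees with Algorithm 1 under Assumption 5, and it satisfies (10) and (11) for arbitrary $p_k$. Put $\rho=N\sum_kp_k^2$. By (6), the bounds on $|\hat{\boldsymbol g}_t|^2$ and $|\hat{\boldsymbol g}_r|^2$ in Lemma 1 increase by at most $c\rho G^2$. The right side of (12) thus increases by at most $c\rho H^2G^2\le\rho C\eta^2$. Hence (7) holds with $D+\rho C/Q$ in place of $D$.

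## 4. COUNTEREXAMPLES AND DISCUSSION

### 4.1. Setting

Both examples use $M=Q=b=1$, $N=2$, $\epsilon=1/2$, $\delta=10^{-4}$ and $L=2\mu$, so that $\alpha=16$. All samples have the same loss, and $w_0=w^\star$. Thus $\gamma_k=\Gamma=A=0$, and the step-size condition holds.

### 4.2. Necessity of the Two Corrections

**Impact of the noise constant:** Take $K=2$, $n_1=n_2=100$, $F_k(w)=\mu w^2/2$ and $G=\mu$. Assumption 5 holds, $C=0$, and

$$\bar w_{t+1}=\Big(1-\frac2{16+t}\Big)\bar w_t+z_t.$$

By (1), the variance of $z_t$ is positive, independent of $\mu$, and less than $(17+t)^{-2}$. Hence $\mathbb E\bar w_t^2\le\sum_{j\ge17}j^{-2}<1$, and Assumption 4 holds at all times.

Fix any $T\ge1$. Neither $\mathbb E\bar w_T^2>0$ nor $B$ depends on $\mu$, the latter because $G/L=1/2$. The printed bound reads

$$\frac\mu2\,\mathbb E\bar w_T^2\le\frac{4B}{(T+16)\mu},$$

which is false for large $\mu$. For $T=1$, every gradient used is zero, so the example also satisfies the sure gradient bound of [2] throughout the run.

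**Impact of the aggregation weights:** Take $K=T=1$, $(n_1,n_2)=(100,300)$, $\mu=G=1$ and $F_k(w)=(w-\theta)^2/2$. Every gradient used is zero. The PS multiplies the selected upload by $1/2$ or $3/2$, so

$$\mathbb E[F(\bar w_1)-F(w^\star)]\ge\theta^2/8.$$

The claimed bound, with either $B$ or $B_0$, does not depend on $\theta$. It therefore fails for large $\theta$.

## 5. CONCLUSIONS

We have proved the $\mathcal O(1/T)$ bound for secure FedAvg, with two necessary corrections to its statement, from one smoothness inequality per round and a telescoping sum. The entire effect of local updates is contained in the elementary estimates (11) and (12). The resulting bound has no heterogeneity term $\Gamma$, and its local-update term is linear in $Q$. Since convexity is used only through (4) and (5), the proof also applies to nonconvex losses satisfying those two inequalities.
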